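# Formation Maneuver Control of High-order Multi-agent Systems Without Changing the Graph: The Noise Gain of Linear Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much measurement noise a leader-follower formation of $m$th order integrators must amplify when the followers keep their directed sensing graph, measure only relative positions, and do not communicate. For every localizable formation, generic or not, linear time-invariant (LTI) controllers can track leaders with bounded inputs to any prescribed accuracy, with an $H_\infty$ noise gain whose infimum is at most $N\sqrt{2+8\Delta\kappa^2}$. Here $N$ is the number of followers, $\Delta$ bounds the degrees among them, and $\kappa$ is the static noise gain of the follower matrix. The growth in $N$ is optimal: on an open set of ring formations with $\Delta=1$ and $\kappa<5$, every such controller has gain at least $N/\pi$. On these rings with $N\ge32$, stabilizing edge weights combined with a common scalar filter give gain at least $2^{N/2-3}$. The upper bound does not limit controller order or bandwidth. Order $2N+m+2$ per follower and coordinate suffices for a gain polynomial in $N$ and $\kappa$.

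## I. Introduction

Formation maneuver control lets a few leaders change the position, size, attitude, and shape of a team, while each follower only enforces a linear constraint with its neighbors [1]–[4]. The constraints form the follower matrix $\Omega_f=[\Omega_{fl}\ \ \Omega_{ff}]$. The formation is localizable if $\Omega_{ff}$ is nonsingular.

Localizability determines where the followers should be, but not how to steer them there. The existing designs fall into three groups. (i) On undirected graphs, a positive semidefinite stress matrix is used [2], and its spectrum can be optimized [5], [6]. (ii) On directed graphs with generic configurations, the weights are chosen to make $-\Omega_{ff}$ Hurwitz [3], [4], which the Fisher–Fuller theorem [7] makes possible. (iii) Fang and Xie [1] treat non-generic configurations and high-order output feedback. They replace $\Omega_f$ by $\Omega_{ff}^{-1}\Omega_f$ or $\Omega_{ff}^\top\Omega_f$, whose follower blocks are positive definite.

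These results leave the cost of keeping the graph unknown. First, the replacements in [1] generally need new links, and the output feedback laws there exchange estimates or inputs. Second, decentralized stabilization theory [8], [9] provides dynamic controllers without new links, but does not bound their amplification in terms of the network size. Third, such bounds can fail badly. Identical controllers can amplify errors exponentially along strings [10], and high-order consensus can lose stability as the network grows [11]. The closest positive result is due to Pates [12], who improves the scaling of platoons by using strongly heterogeneous controllers. No polynomial bound appears to be known for general localizable directed formations.

This paper shows that the change of graph in [1] can always be avoided if tracking to a prescribed accuracy is enough, and it bounds the resulting noise gain from both sides. The contributions, all for LTI controllers without communication, are as follows.

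1. For controllers that act identically on the three coordinates, the optimal noise gain equals the value of a path problem for sparse real matrices. It does not depend on the agent order $m$ (Theorem 1).
2. This value is at most $N\sqrt{2+8\Delta\kappa^2}$ for every localizable formation (Theorem 2).
3. Controllers of order $2N+m+2$ achieve a gain below $200\Delta^2(1+\kappa)N^4$ (Theorem 3).
4. On well-conditioned rings, the gain is at least $N/\pi$. It is exponential in $N$ if weights of type (ii) are used with a common scalar filter (Theorem 4).

Section II states the problem and Section III constructs the controllers. Section IV proves the lower bounds and compares the results with earlier designs. Section V gives a numerical example, and Section VI concludes.

## II. Preliminaries and Problem Statement

The spectral norm, Frobenius norm, and spectral radius are written $\|\cdot\|_2$, $\|\cdot\|_F$, and $\rho(\cdot)$. The $j$th unit vector is $\mathbf e_j$, the all-one vector is $\mathbf 1$, and $\mathbb C_+$ is the closed right half-plane. The semidefinite order is denoted by $\preceq$, and $\le$ between matrices is entrywise.

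### A. Leader-follower Formation

Consider $n_l$ leaders and $N$ followers in $\mathbb R^3$, with the followers numbered $1,\dots,N$. Follower $i$ senses a set $\mathcal N_i$ of other agents, which defines a directed graph $\mathcal G$. As in [1], it has real weights $w_{ij}$, not all zero, such that the nominal positions satisfy $\sum_{j\in\mathcal N_i}w_{ij}(r_i-r_j)=0$. Row $i$ of $\Omega_f=[\Omega_{fl}\ \ \Omega_{ff}]$ has the entry $-w_{ij}$ at $j\in\mathcal N_i$ and the entry $\sum_jw_{ij}$ at $i$. Hence $\Omega_f\mathbf 1=0$.

**Assumption 1.** The matrix $\Omega_{ff}$ is nonsingular.

Let $\mathcal P$ be the space of complex matrices $X=[X_{fl}\ \ X_{ff}]$ whose $i$th row is supported on $\mathcal N_i\cup\{i\}$. Define

$$
\nu_i(X)=\Big(\sum_{j\in\mathcal N_i}|X_{ij}|^2\Big)^{1/2},\qquad J(X)=\big\|X_{ff}^{-1}\operatorname{diag}(\nu_i(X))\big\|_2, \tag{1}
$$

with $J(X)=\infty$ if $X_{ff}$ is singular. Multiplying rows by nonzero numbers does not change $J$, and each set $\{J<h\}$ is open. A square matrix $X$ is identified with $[0\ \ X]$.

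Three parameters of the formation are used.

- The static noise gain is $\kappa=J(\Omega_f)$. If the rows are normalized so that $\nu_i=1$, then $\kappa=\|\Omega_{ff}^{-1}\|_2$.
- The number $\Delta\ge1$ bounds the in- and out-degrees of the subgraph on the followers.
- The number $q\le N$ is the size of the largest strongly connected component of that subgraph.

**Definition 1.** A *ring formation* has leaders at $0,10\mathbf e_1,10\mathbf e_2,10\mathbf e_3$ and an even number $N\ge4$ of followers. Follower $i$ senses follower $i-1$, with indices modulo $N$.

- Odd followers lie in $[5,6]\times[2,2.5]\times[0,1]$ and also sense the three leaders with first coordinate zero.
- Even followers lie in $[2,2.5]\times[5,6]\times[0,1]$ and also sense the three leaders with second coordinate zero.

In a ring formation, the four neighbors of each follower are affinely independent. Its weights are therefore a multiple $c_i\ne0$ of its barycentric coordinates with respect to them. The coordinate $b_i$ of the predecessor is a ratio of distances to a coordinate plane, so $b_i\in[2,3]$. Thus

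$$
\Omega_{ff}=\operatorname{diag}(c_i)(I-B),\qquad B_{i,i-1}=b_i, \tag{2}
$$

and the other entries of $B$ vanish.

The followers lie in the leaders' simplex, so their barycentric coordinates $\pi_i$ with respect to the leaders are probability vectors. For $c_i=1$, the leader weights are $\pi_i-b_i\pi_{i-1}$, which gives $\nu_i^2\le9+1+9$. Also $\|(I-B)x\|_2\ge\|x\|_2$. Hence $\Delta=1$ and $\kappa\le\sqrt{19}$.

### B. Problem Statement

The agents satisfy $p_i^{(m)}=u_i$ with $m\ge1$. Follower $i$ measures relative positions with noises $v_{ij}$ and applies

$$
u_i=\sum_{j\in\mathcal N_i}K_{ij}(s)\,(p_j-p_i+v_{ij}), \tag{3}
$$

where the $K_{ij}$ are proper real-rational $3\times3$ matrices. The controller is *scalar* if the same scalar controller acts on each coordinate. Its order is then counted per follower and coordinate. The tracking error is

$$
e_f=p_f+(\Omega_{ff}^{-1}\Omega_{fl}\otimes I_3)p_l .
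$$

It vanishes along all the maneuvers considered in [1].

**Definition 2.** The controller (3) is *admissible* if the followers' closed loop is internally stable and $e_f\to0$ whenever $p_l$ is constant and $v=0$. Its *noise gain* $\Gamma$ is the $H_\infty$ norm from $v$ to $e_f$. The infimum of $\Gamma$ over admissible scalar controllers is $\Gamma^*$. The controller has *accuracy* $\varepsilon$ if, for $v=0$, all initial states, and all bounded leader inputs $u_l$,

$$
\limsup_{t\to\infty}\|e_f(t)\|_2\le\varepsilon\limsup_{t\to\infty}\|u_l(t)\|_2 .
$$

For a scalar controller it suffices to study one coordinate. Let $d_i$ be the characteristic polynomial of the controller of follower $i$, and put

$$
F_{ij}=-d_iK_{ij}\quad(j\in\mathcal N_i),\qquad F_{ii}=d_i\Big(s^m+\sum_{j\in\mathcal N_i}K_{ij}\Big). \tag{4}
$$

Then $F(s)\in\mathcal P$ is a polynomial matrix, and $\det F_{ff}$ is the closed-loop characteristic polynomial. Moreover,

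$$
\sum_jF_{ij}p_j=-\sum_{j\in\mathcal N_i}F_{ij}v_{ij}. \tag{5}
$$

Different rows of (5) involve different noises. The transfer matrix from $v$ to $e_f$ therefore has norm $J(F(s))$, and a stable loop has

$$
\Gamma=\sup_{s\in\mathbb C_+}J(F(s)). \tag{6}
$$

## III. Controllers of the Followers

The leaders may use any controller with bounded inputs, such as the one in [1].

### A. Controllers from Paths of Matrices

At low frequency the followers enforce their constraints, and at high frequency they ignore their neighbors. The next definition describes the transition.

**Definition 3.** A *release path* is a continuous path of real matrices in $\mathcal P$. It starts at a matrix with the same kernel as $\Omega_f$ and ends at $[0\ \ S]$, with $S$ diagonal and nonsingular. Its *height* is the supremum of $J$ along it.

An *$h$-bridge* of degree $a$ from $X$ to $Y$ is a polynomial $F(s)=\sum_{k=0}^aF_ks^k$ with real $F_k\in\mathcal P$, such that $F_0$ and $F_a$ are positive multiples of $X$ and $Y$, $J(Y)<h$, and $J(F(s))<h$ on $\mathbb C_+$.

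Bridges can be joined by separating their time scales, an idea that goes back to [7].

**Lemma 1.** Let $F$ and $\tilde F$ be $h$-bridges of degrees $a$ and $b$, from $X$ to $Y$ and from $Y$ to $Z$. Then there is an $h$-bridge of degree $a+b$ from $X$ to $Z$ whose coefficients are positive multiples of $F_0,\dots,F_a,\tilde F_1,\dots,\tilde F_b$.

*Proof.* Rescale so that $F_a=\tilde F_0=Y$, and put

$$
F^\epsilon(s)=F(s)+s^a\big(\tilde F(\epsilon s)-Y\big).
$$

On $\mathbb C_+\cup\{\infty\}$, the functions $F(s)/(1+s)^a$ and $\tilde F(s)/(1+s)^b$ have compact ranges in the open set $\{J<h\}$. Uniformly in $s\in\mathbb C_+$,

$$
\frac{F^\epsilon(s)-F(s)}{(1+s)^a}=O(\epsilon^{1/2})\quad\text{if }|s|\le\epsilon^{-1/2},
$$

$$
\frac{s^{-a}F^\epsilon(s)-\tilde F(\epsilon s)}{(1+\epsilon s)^b}=\frac{s^{-a}F(s)-Y}{(1+\epsilon s)^b}=O(\epsilon^{1/2})\quad\text{if }|s|\ge\epsilon^{-1/2}.
$$

Since $J$ ignores scalar factors, $F^\epsilon$ is an $h$-bridge for small $\epsilon>0$. ∎

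**Lemma 2.** Suppose there is an $h$-bridge of degree $a$ from a matrix $X$ with $\ker X=\ker\Omega_f$ to $[0\ \ S]$, where $S$ is diagonal. Then, for each $\varepsilon>0$, there is an admissible scalar controller of order $a+m-2$ with $\Gamma<h$ and accuracy $\varepsilon$.

*Proof.* By Lemma 1, prepend $(1+s)^{m-1}X$ and append $(1+s)^{m-1}[0\ \ S]$. The resulting bridge $F$ has degree $a'=a+2m-2$. Its lowest $m$ coefficients are multiples of $X$, and its highest $m$ coefficients are multiples of $[0\ \ S]$.

Since $X\mathbf 1=0$, the function $d_i=s^{-m}\sum_jF_{ij}$ is a polynomial of degree $a'-m$. The filters $K_{ij}=-F_{ij}/d_i$, $j\in\mathcal N_i$, are proper. Realize them jointly in observer form, with $a'-m$ states. Then (4) holds up to constant row factors. The loop is thus stable, and (6) and compactness give $\Gamma<h$.

The lowest $m$ coefficients of $F$ annihilate $\ker\Omega_f$. Hence

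$$
F_{fl}-F_{ff}\Omega_{ff}^{-1}\Omega_{fl}=s^mV(s)
$$

for a polynomial matrix $V$ of degree at most $a'-m$. For $v=0$, equation (5) becomes $F_{ff}e_f=-Vu_l$. Therefore $e_f$ is a decaying term plus the response of the stable, strictly proper system $-F_{ff}^{-1}V$ to $u_l$. This proves admissibility and some finite accuracy $\varepsilon_0$.

Replacing $F(s)$ by $F(s/\omega)$ leaves (6) unchanged and gives accuracy $\varepsilon_0\omega^{-m}$. Take $\omega$ large. ∎

**Theorem 1.** *Under Assumption 1, $\Gamma^*$ equals the infimum of the heights of release paths, for every $m\ge1$. For all $h>\Gamma^*$ and $\varepsilon>0$, some admissible scalar controller has $\Gamma<h$ and accuracy $\varepsilon$.*

*Proof.* Take an admissible scalar controller. Then $F_{ff}(0)$ is nonsingular and $\ker F(0)=\ker\Omega_f$. Divide row $i$ of $F(s)$ by $(1+s)^{m+\deg d_i}$, and let $s$ run through $[0,\infty]$. This gives a release path, whose height is at most $\Gamma$ by (6).

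Conversely, take a release path of height less than $h$. By compactness, $J<h$ at all complex matrices of $\mathcal P$ within some distance $\eta>0$ of it. Sample the path at points $X_k$ with consecutive distances below $\eta$. Each polynomial

$$
X_k+sX_{k+1}=(1+s)\Big(X_k+\frac{s}{1+s}(X_{k+1}-X_k)\Big)
$$

is an $h$-bridge, because $|s/(1+s)|\le1$ on $\mathbb C_+$. Lemmas 1 and 2 complete the proof. ∎

### B. Controllers with Linear Noise Gain

It remains to find a release path that stays well conditioned and creates no new links. The rows are first replaced by positive semidefinite matrices, for which a good path is explicit. That path is then converted back without loss.

For symmetric $q\times q$ matrices, the mixed discriminant $\mathsf D(\Sigma_1,\dots,\Sigma_q)$ is the coefficient of $z_1\cdots z_q$ in $\det(\sum_iz_i\Sigma_i)$. It is symmetric and multilinear, and

$$
\mathsf D(x_1x_1^\top,\dots,x_qx_q^\top)=\det(x_1,\dots,x_q)^2 .
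$$

Hence it is nonnegative and monotone on positive semidefinite arguments.

Fix $q-2$ positive semidefinite arguments, and let $\langle\cdot,\cdot\rangle$ be the bilinear form in the other two. Alexandrov's inequality [13, Sec. 5.5] states that

$$
\langle X,Y\rangle^2\ge\langle X,X\rangle\langle Y,Y\rangle\qquad(X,Y\succeq0). \tag{7}
$$

For a positive semidefinite tuple $\Sigma$, let $\mathsf D_i(X)$ be $\mathsf D(\Sigma)$ with $\Sigma_i$ replaced by $X$.

**Lemma 3.** If $\mathsf D(\Sigma)>0$, the matrix $H_{ik}=\mathsf D_i(\Sigma_k)/\mathsf D(\Sigma)$ satisfies $\rho(H)\le2q$.

*Proof.* For $X,Y,Z\succeq0$ and $\alpha>0$, apply (7) to $X$ and $\alpha Y+\alpha^{-1}Z$. This gives

$$
\big(\alpha\langle X,Y\rangle+\alpha^{-1}\langle X,Z\rangle\big)^2\ge2\langle X,X\rangle\langle Y,Z\rangle .
$$

The infimum over $\alpha$ yields Fenchel's inequality $\langle X,X\rangle\langle Y,Z\rangle\le2\langle X,Y\rangle\langle X,Z\rangle$.

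For $i\ne k$, leave the arguments $i$ and $k$ free and take $(X,Y,Z)=(\Sigma_k,\Sigma_i,\Sigma_l)$. The inequality becomes $H_{ik}H_{kl}\le2H_{il}$. This also holds for $i=k$, since $H_{ii}=1$. Thus $0\le H^2\le2qH$, and $\rho(H)^2\le2q\rho(H)$. ∎

Replacing second moments by vectors, one at a time, is familiar from the method of conditional expectations and from [14]. The next lemma does so along a whole path.

**Lemma 4.** Let $f$ be a multilinear function of $q$ real symmetric matrices. Let $\Sigma_i(t)\succeq0$, $t\in[0,1]$, be continuous, with ranges in fixed subspaces $U_i$. Suppose that $f(\Sigma(t))>0$ for all $t$, and that $\Sigma_i(0)=y_iy_i^\top$ and $\Sigma_i(1)=z_iz_i^\top$. Then there are continuous $x_i(t)\in U_i$ with $x_i(0)=y_i$, $x_i(1)=\pm z_i$, and $f(x_1x_1^\top,\dots,x_qx_q^\top)>0$ for all $t$.

*Proof.* Fix $i$. With the other components at time $t$, write $f$ as the function $\Sigma_i\mapsto\operatorname{tr}(Q(t)\Sigma_i)$, where $Q(t)$ is symmetric and continuous. For each $t$, some eigenvector $\xi\in U_i$ of $\Sigma_i(t)$ satisfies $\xi^\top Q(t)\xi>0$. By compactness, there are $0=t_0<\dots<t_r=1$ and $\xi_1,\dots,\xi_r\in U_i$ with $\xi_k^\top Q(t)\xi_k>0$ on $[t_{k-1},t_k]$.

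Put $\xi_0=y_i$ and $\xi_{r+1}=z_i$. Change the signs of $\xi_1,\dots,\xi_{r+1}$ successively so that $\xi_k^\top Q(t_k)\xi_{k+1}\ge0$. The quadratic form of $Q(t_k)$ is then positive on the segment from $\xi_k$ to $\xi_{k+1}$.

At each $t_k$, pause the other components and move $x_i$ along this segment. Between pauses, hold $x_i$ fixed. The other components are only reparametrized, so this step can be applied to $i=1,\dots,q$ in turn. ∎

**Theorem 2.** *Under Assumption 1, for every $m\ge1$,*

$$
\Gamma^*\le q\sqrt{2+8\Delta\kappa^2}\le N\sqrt{2+8\Delta\kappa^2}.
$$

*If $q=1$, then $\Gamma^*\le\kappa$.*

*Proof.* Put $\beta=1+4\Delta\kappa^2$ and fix $h>q\sqrt{2\beta}$. By Theorem 1, it suffices to construct a release path of height less than $h$.

*Step 1: Reduction to one component.* Normalize $\Omega_f$ so that $\nu_i=1$. Shrink $\Omega_{fl}$ to zero with $\Omega_{ff}$ fixed. Along this path $J\le\kappa$.

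Take a strongly connected component that no outside follower senses. Multiply the entries of its rows that lie in outside columns by $\theta$, and decrease $\theta$ from $1$ to $0$. The matrix is block triangular, so its inverse is affine in $\theta$ and has equal norms at $\theta=\pm1$. The norm of the inverse therefore stays at most $\kappa$, while $\nu_i\le1$.

Repeating this makes the matrix block diagonal, with $J\le\kappa$ throughout. This settles the case $q=1$. Since $J$ is the maximum over the blocks, each block $M$ can now be treated separately. Denote its size again by $q$. It satisfies $\|M^{-1}\|_2\le\kappa$ and $\nu_i(M)\le1$.

*Step 2: A multilinear criterion.* Let $U_i$ be the coordinate subspace allowed for row $i$. Define

$$
\mathsf N(\Sigma)=\sum_i\mathsf D_i(I)\sum_{k\ne i}[\Sigma_i]_{kk},\qquad\Phi=\mathsf N/\mathsf D,\qquad f=h^2\mathsf D-\mathsf N .
$$

The function $f$ is multilinear, because $\mathsf D_i(I)$ does not depend on $\Sigma_i$. On positive semidefinite tuples, $f>0$ holds exactly when $\mathsf D>0$ and $\Phi<h^2$.

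If $\Sigma_i=x_ix_i^\top$, where the $x_i^\top$ are the rows of a nonsingular $X$, then Cramer's rule gives

$$
\Phi(\Sigma)=\|X^{-1}\operatorname{diag}(\nu_i(X))\|_F^2\ge J(X)^2 . \tag{8}
$$

By Lemma 4, it is enough to join the tuple of $M$ to the tuple of a diagonal matrix, through positive semidefinite tuples with ranges in $U_i$ and $f>0$.

*Step 3: Spreading the rows.* Let $\mu_i^\top$ be row $i$ of $M$, and put

$$
\Lambda_i=\sum_{k\ne i}M_{ik}^2\mathbf e_k\mathbf e_k^\top,\qquad\delta=\frac1{2\sqrt\Delta\,\kappa}.
$$

Follow $\Sigma_i=\mu_i\mu_i^\top+t^2\Lambda_i$ for $0\le t\le\delta$. These are the second moments of the rows of $X=M+tY$, where $Y_{ii}=0$ and $Y_{ik}=\pm M_{ik}$ with independent uniform signs.

The rows of $Y$ have norm at most one, and each column has at most $\Delta$ nonzero entries. The Cauchy–Schwarz inequality gives $\|Y\|_2\le\sqrt\Delta$. Hence $\|X^{-1}\|_2\le2\kappa$ and $\nu_i(X)\le1+\delta$. For every choice of signs, the value of $\Phi$ in (8) is therefore at most

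$$
q(2\kappa+1)^2\le2q\beta<h^2 .
$$

Averaging $f$ over the independent rows shows that $f(\Sigma)>0$.

*Step 4: Moving to the diagonal.* For $0\le\lambda\le1$, put

$$
\Sigma_i=(1-\lambda)(\mu_i\mu_i^\top+\delta^2\Lambda_i)+\lambda\mathbf e_i\mathbf e_i^\top .
$$

Then $\mathsf D(\Sigma)\ge(1-\lambda)^q(\det M)^2+\lambda^q>0$.

The columns are now rescaled, as in Bauer's optimal scaling [15]. For a positive vector $g$, let $\Sigma_i^g=\operatorname{diag}(g)^{1/2}\Sigma_i\operatorname{diag}(g)^{1/2}$. Its range is still in $U_i$. Define the nonnegative matrices

$$
A_{ji}=\frac{\mathsf D_i(\mathbf e_j\mathbf e_j^\top)}{\mathsf D(\Sigma)},\qquad C_{ik}=[\Sigma_i]_{kk}\ \ (k\ne i),\qquad C_{ii}=0,\qquad R=AC .
$$

Applying this congruence to all arguments multiplies a mixed discriminant by $\prod_jg_j$. It follows that

$$
\Phi(\Sigma^g)=\sum_{j,k}R_{jk}\,g_k/g_j . \tag{9}
$$

Since $\beta=1+\delta^{-2}$,

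$$
\sum_kC_{ik}\mathbf e_k\mathbf e_k^\top=(1-\lambda)(1+\delta^2)\Lambda_i\preceq\beta\Sigma_i .
$$

Monotonicity of $\mathsf D$ gives $[CA]_{il}\le\beta H_{li}$. By Lemma 3,

$$
\rho(R)=\rho(CA)\le2q\beta<h^2/q .
$$

Consequently $g(\lambda)=\big((h^2/q)I-R\big)^{-1}\mathbf 1$ is positive and continuous in $\lambda$, and $Rg<(h^2/q)g$. By (9), $\Phi(\Sigma^{g(\lambda)})<h^2$ for all $\lambda$.

At $\lambda=0$, the scalings $\mathbf 1$ and $g(0)$ both give $\Phi<h^2$. They can be joined within this set, because (9) is convex in $\log g$. At $\lambda=1$, the tuple $(g_i\mathbf e_i\mathbf e_i^\top)_i$ is that of a diagonal matrix. This is the path required in Step 2. ∎

**Remark 1.** If the weights on $\mathcal G$ are unique up to row factors, every release path starts with $J=\kappa$. In that case $\Gamma^*\ge\kappa$, with equality on acyclic graphs.

### C. Controllers of Bounded Order

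Lemma 4 can lengthen the path at every row, so Theorem 2 gives no useful bound on the order. A larger polynomial gain permits a short path.

**Theorem 3.** *Under Assumption 1, for every $m\ge1$ and $\varepsilon>0$, there is an admissible scalar controller of order $2N+m+2$ with accuracy $\varepsilon$ and*

$$
\Gamma<200\,\Delta^2(1+\kappa)N^4 .
$$

The proof is given in the Appendix.

## IV. Comparison with Existing Formation Maneuver Control

The ring formations of Definition 1 separate the available designs. Their follower positions fill a set with nonempty interior, so the bounds below do not come from a degenerate geometry.

**Theorem 4.** *Consider any ring formation and any $m\ge1$.*

1. *Every admissible controller, scalar or not, has $\Gamma\ge N/\pi$.*
2. *Let $N\ge32$. Suppose an admissible controller has the form $K_{ij}=w_{ij}k(s)I_3$, where $k$ is a common filter of any order and the displacement weights $w_{ij}$ make $-\Omega_{ff}$ Hurwitz. Then $\Gamma\ge2^{N/2-3}$.*

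*Proof.* 1) Write the dynamics of follower $i$ as

$$
p_i=\sum_{j\in\mathcal N_i}G_{ij}(s)(p_j+v_{ij}),\qquad G_{ij}=\Big(s^mI_3+\sum_lK_{il}\Big)^{-1}K_{ij}.
$$

The $G_{ij}$ vanish at infinity. By admissibility, the closed-loop map from the four leaders to the four neighbors of $i$ is analytic at $s=0$. It is invertible there, since those neighbors are affinely independent. The block row $[G_{ij}]_j$ equals the map from the leaders to $p_i$ times this inverse. It is therefore analytic at $0$, and $G_{i,i-1}(0)=b_iI_3$.

Let $\mathcal B(s)$ be the block cyclic matrix with blocks $G_{i,i-1}(s)$. Then $\rho(\mathcal B(0))\ge2$ and $\rho(\mathcal B(\infty))=0$. Along a path from $0$ to $\infty$ in $\mathbb C_+$ that avoids the poles of $\mathcal B$, there is a point $s_0$ with $\rho(\mathcal B(s_0))=1$.

The spectrum of a block cyclic matrix is invariant under rotation by $2\pi/N$. Thus $\mathcal B(s_0)$ has an eigenvalue $\zeta$ with $|\zeta|=1$ and $|1-\zeta|\le\pi/N$. Index the noises $v_{i,i-1}$ by the sensed follower. Their transfer matrix $\mathcal T$ to $p_f$ satisfies $\mathcal T(I-\mathcal B)=\mathcal B$. Applying this identity to an eigenvector gives $\Gamma\ge\|\mathcal T(s_0)\|_2\ge N/\pi$.

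2) In (2), put $t_i=1/c_i$, $t_*=\max_i|t_i|$, and $P(z)=\prod_i(1+t_iz)$. The polynomial

$$
\sum_ka_kz^k=P(z)-\prod_ib_i
$$

is proportional to $\det(zI+\Omega_{ff})$, so it is Hurwitz. In particular $|a_0a_3|<|a_1a_2|$. The roots of $P'$ are real by Rolle's theorem and negative by the Gauss–Lucas theorem. Write $P'(z)=a_1\prod_j(1+\tau_jz)$ with $\tau_1\ge\tau_2\ge\dots>0$. Then

$$
|a_0|\ge\tfrac34\,2^N,\qquad|a_1|\le Nt_*,\qquad|a_2|\le\tfrac12N|a_1|\tau_1,\qquad|a_3|\ge\tfrac13|a_1|\tau_1\tau_2 .
$$

These inequalities give $\tau_2<2N^22^{-N}t_*$. The interval $(-1/\tau_2,1/\tau_2)$ contains at most one root of $P'$, and hence at most two roots of $P$. Thus $|t_i|\le\tau_2$ for all but at most two followers.

Put $\phi(s)=s^m/k(s)$. The gain from follower $i-1$ to follower $i$ is $\gamma_i=b_i/(1+t_i\phi)$. Part 1 shows that $\phi(0)=0$, and $\phi(\infty)=\infty$. By continuity and the open mapping theorem, there is a point $s\in\mathbb C_+$ at which $|\phi|=1/(N\tau_2)$ and all $\gamma_i$ are finite. At this point,

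$$
|\phi|\,t_*>2^N/(2N^3)\ge2^{N/2}.
$$

Let $L=\prod_i\gamma_i$. For an arc $i,\dots,j$ of the ring, the transfer from $v_{i,i-1}$ to $p_j$ is $\gamma_i\cdots\gamma_j/(1-L)$.

If $|L|\le1$, take an arc of $N/2-1$ followers with $|t_i|\le\tau_2$. Then

$$
\Gamma\ge\tfrac12\big(2/(1+1/N)\big)^{N/2-1}\ge2^{N/2-3}.
$$

If $|L|>1$, take the arc that omits only a follower $i$ with $|t_i|=t_*$. Then

$$
\Gamma\ge\frac1{2|\gamma_i|}\ge\frac{2^{N/2}-1}{6}\ge2^{N/2-3}.\qquad\blacksquare
$$

Theorems 2 and 4 give $N/\pi\le\Gamma^*\le13N$ on every ring formation. Four differences from earlier designs follow.

(i) *The graph.* No weights make (2) positive definite, since a positive diagonal forces a negative determinant. The matrix $\Omega_{ff}^{-1}\Omega_f$ of [1] instead connects each follower to all four leaders. It has $J=\max_i\|\pi_i\|_2\le1$, so the optimal gain on that graph is at most one. Changing the graph can thus save a factor of order $N$. For bounded $\Delta$ and $\kappa$, keeping it never forces a gain above order $N$.

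(ii) *The feedback structure.* The leading principal minors of $I-B$ are nonzero, so stabilizing weights of the kind used in [3], [4] exist by [7]. With a common filter, every choice of them has exponential gain. Follower-dependent filters with link-dependent numerators reduce this to linear gain.

(iii) *The information.* The controllers of Section III use only relative positions. They need no exchanged estimates or inputs and no generic configuration. Their guarantees hold for all initial states.

(iv) *The cost.* The signum law of [1] tracks exactly in the absence of noise. Here the tracking error is arbitrarily small, and it is shown to vanish only when the leader inputs tend to zero. The filters are designed centrally, may be individually unstable, and use widely separated time scales. No bound on bandwidth or control effort is claimed.

## V. Numerical Example

Take a ring with $N=100$. Place the odd followers at $(5,2.5,i/100)$ and the even followers at $(2.5,5,i/100)$. With $c_i=1$, this gives $\Omega_{ff}=I-2Z$, where $Z$ is the cyclic shift. A nearly optimal release path has three parts.

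(i) Shrink the leader columns to zero. Here $J\le\sqrt{19}$.

(ii) Follow $\operatorname{diag}(\theta,1,\dots,1)-2Z$ as $\theta$ decreases from $1$ to $-1$. The inverse has norm at most one, so $J\le2$.

(iii) With $S=\operatorname{diag}(-1,1,\dots,1)$, follow $S-\alpha Z$ as $\alpha$ decreases from $2$ to $0$. The matrix $SZ$ is orthogonal, and its eigenvalues are the $N$th roots of $-1$. For $\alpha>0$,

$$
J=\|(\alpha^{-1}I-SZ)^{-1}\|_2\le1/\sin(\pi/N).
$$

Hence the constant $1/\pi$ in Theorem 4 is asymptotically exact. The table lists the resulting bounds, which hold for every $m$.

| Design for $N=100$ | Best noise gain |
|---|---|
| Graph of $\Omega_{ff}^{-1}\Omega_f$ | at most $1$ |
| Original graph, any controller (3) | between $31.83$ and $31.84$ |
| Original graph, stabilizing weights and a common scalar filter | at least $2^{47}>10^{14}$ |

## VI. Conclusion

Every localizable formation of high-order integrators can be maneuvered to any prescribed accuracy on its own sensing graph, using relative positions and no communication. For bounded degree and bounded static gain, the worst-case optimal noise gain of LTI control grows linearly with the number of followers. Stabilizing weights with a common filter can be exponentially worse. The optimal dependence on $\Delta$ and $\kappa$, and the least bandwidth that permits a polynomial gain, remain open.

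## Appendix

This appendix proves Theorem 3. The probability estimate is of the type used for componentwise condition numbers of sparse matrices in [16].

Normalize $\nu_i(\Omega_f)=1$. Let $E$ be the set of positions allowed in the follower block, including the diagonal, so that $|E|\le2\Delta N$. Put

$$
\delta=\frac1{4\Delta(1+\kappa)},\qquad T=\frac{16\Delta N^3}{\delta}=64\Delta^2(1+\kappa)N^3 .
$$

Let $X=\Omega_{ff}+\Xi$ and $Y=I+\Xi'$, where the entries of $\Xi$ and $\Xi'$ on $E$ are independent and uniform on $[-\delta,\delta]$, and the others vanish. Both perturbations have norm at most $2\Delta\delta=1/(2+2\kappa)$. For complex $|\theta|\le1$, it follows that

$$
\|(\Omega_{ff}+\theta\Xi)^{-1}\|_2\le2\kappa,\qquad\|(I+\theta\Xi')^{-1}\|_2\le2. \tag{10}
$$

Also $\nu_i(X),\nu_i(Y)\le3/2$.

For $0\le k\le N$, let $Z^k$ take its first $k$ rows from $Y$ and the rest from $X$, and put $c^k=\mathbf 1$. Let $f_0(Z,c)=\det Z$. For $j\ge1$, let $f_j(Z,c)$ be this determinant with column $j$ replaced by $c$. Since $f_j(I,\mathbf 1)=1$, all the numbers $f_j^k=f_j(Z^k,c^k)$ are nonzero almost surely.

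Each $f_j$ is affine in each entry $Z_{il}$. Given the other entries, the inequality

$$
|\partial f_j/\partial Z_{il}|\le T|f_j|,\qquad(i,l)\in E, \tag{11}
$$

fails only if $Z_{il}$ lies in an interval of length $2/T$. This has probability at most $1/(\delta T)$. There are $(N+1)^2|E|\le8\Delta N^3$ choices of $j$, $k$, and $(i,l)$. Hence (11) holds at every $(Z^k,c^k)$ with probability at least $1/2$. Fix such an outcome.

For $k=1,\dots,N$ in turn, multiply row $k$ of $[Y\ \ \mathbf 1]$ by a sign so that $f_0^k$ has the sign of $f_0^{k-1}$. Update $(Z^k,c^k),\dots,(Z^N,c^N)$ accordingly. This preserves (11). Let $S$ be the diagonal matrix of these signs, so that $Z^N=SY$.

Put $D^k=\operatorname{diag}(|f_1^k|,\dots,|f_N^k|)$, and consider the following polynomials in order:

$$
\begin{gathered}
\Omega_f+s[0\ \ X],\qquad X(I+sD^0),\\
(Z^{k-1}+sZ^k)(D^{k-1}+sD^k)\quad(k=1,\dots,N),\\
SY(D^N+sI),\qquad S(Y+sI).
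\end{gathered} \tag{12}
$$

Each leading coefficient is the next constant coefficient, and the degrees sum to $2N+4$. After division by $1+s$, (10) shows that the first polynomial has $J\le3\kappa$ on $\mathbb C_+\cup\{\infty\}$ and the last has $J\le1$.

The other polynomials have nonsingular leading coefficients. Their determinants are Hurwitz, because

$$
\det(Z^{k-1}+sZ^k)=(1+s)^{N-1}(f_0^{k-1}+sf_0^k).
$$

For each of them, $J$ is therefore the norm of a stable proper transfer matrix, and it suffices to bound it for imaginary $s$.

Up to a scalar factor, each has the form $Z\operatorname{diag}(g)$ with $\nu_i(Z)\le3/2$. It will be shown that

$$
|[Z^{-1}]_{ji}|\,|g_l|\le2T|g_j|\qquad\text{for all }j\text{ and all }(i,l)\in E. \tag{13}
$$

This bounds every entry of the matrix in (1) by $3T$, so that $J\le3TN$.

For the $k$th middle polynomial, take

$$
(Z,c)=\frac{(Z^{k-1},c^{k-1})+s(Z^k,c^k)}{1+s},\qquad g_j=|f_j^{k-1}|+s|f_j^k| .
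$$

Only row $k$ varies. Thus each $f_j$ and each of its partial derivatives is the same affine combination of two real endpoint values. Since $s$ is imaginary, (11) holds at $(Z,c)$, and $|g_j|=|1+s|\,|f_j(Z,c)|$.

The vector $x=Z^{-1}c$ has $x_j=f_j/f_0$ and $\partial x_j/\partial Z_{il}=-[Z^{-1}]_{ji}x_l$. By (11), this derivative has modulus at most $2T|x_j|$. This is (13).

For $X(I+sD^0)$, take $Z=X$. Inequality (13) holds for $g=\mathbf 1$ by (10), and for $g_j=|f_j^0|$ by the preceding argument. Adding the squared inequalities with weights $1$ and $|s|^2$ proves it for $g_j=1+s|f_j^0|$. The polynomial $SY(D^N+sI)$ is treated in the same way.

Since $3TN=192\Delta^2(1+\kappa)N^4$, all polynomials in (12) are $h$-bridges for $h=200\Delta^2(1+\kappa)N^4$. Lemmas 1 and 2 give the required controller, of order $(2N+4)+m-2$. ∎
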